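# A SHARP VARIANCE BOUND FOR DISTRIBUTION FUNCTION ESTIMATORS WITH FOURTH ORDER BIAS OF MEAN VALUE FORM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how much variance an estimator of $F(x)$ can save, relative to the empirical distribution function, if it has the bias of the square root law estimator of Janssen, Swanepoel & Veraverbeke. Let the density $f$ be bounded, and positive and $C^3$ near $x$. Suppose that, uniformly over small $C^3$-bounded perturbations of $f$, an estimator has bias $\beta h^4(1/f)'''$ in mean value form and saves $\gamma f^{1/2}(x)h/n$ in variance. Then $\gamma\le\kappa\beta^{1/4}$, where $\kappa=0.43871\ldots$ is an explicit algebraic number. A bona fide distribution function estimator attains the bound, and the extremal kernel changes sign infinitely often. If only the absolute value of the bias is constrained, the bound holds with $0.483$ in place of $\kappa$.

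We also correct the variance of the square root law estimator itself, for an undersmoothed pilot and a density bounded away from zero on the interval that is smoothed. With a nonnegative kernel, the pilot removes more than half of the saving. The best nonnegative kernel is Epanechnikov's, which misses the bound by less than $0.1\%$.

*Some key words:* Bias reduction; Chattering; Distribution function estimator; Information inequality; Optimal kernel; Variable bandwidth

*AMS Subject classification:* Primary 62G05, Secondary 62G20, 49J40

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with distribution function (df) $F$ and density $f$. For a symmetric kernel $k=K'$, put $\mu_j(k)=\int z^jk(z)\,dz$ and $c_1=\int zk(z)K(z)\,dz$. Smoothing the empirical df with bandwidth $h$ lowers its variance at $x$ by about $2c_1f(x)h/n$, at the price of a bias of order $h^2$ (Azzalini, 1981). To reduce this bias, Janssen, Swanepoel & Veraverbeke (2007), henceforth JSV, used the square root law of Abramson (1982) and proposed

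$$\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\,\widehat f_g^{\,1/2}(X_i)\Big),\tag{1.1}$$

where $\widehat f_g$ is a kernel density estimator with bandwidth $g$. For $g/h\to0$ they state expansions of the form

$$\text{bias}=\beta h^4(1/f)'''(x)+o(h^4),\tag{1.2}$$

$$\text{variance}=\frac{F(x)(1-F(x))}{n}-\gamma f^{1/2}(x)\frac hn+o\Big(\frac hn\Big),\tag{1.3}$$

with $\beta=\mu_4(k)/24$ and $\gamma=2c_1$. The ratio $\gamma/\beta^{1/4}$ is unchanged when $h$ is rescaled, and it governs the gain of order $n^{-8/7}$ in mean integrated squared error (MISE). For the normal kernel its stated value is $0.949$. We ask how large this ratio can be for any estimator.

Optimal kernels for df estimation have mostly been sought within prescribed families. The uniform kernel is best among nonnegative kernels with a fixed bandwidth (Jones, 1990), and higher order kernels on a fixed support were studied by Falk (1983) and Mammitzsch (1984). Golubev & Levit (1996) obtained second order minimax results valid for all estimators. These concern maximal risk rather than the variance at a point under a given bias. Bias–variance trade-offs at nonparametric rates were derived by Low (1995) and Derumigny & Schmidt-Hieber (2023), and we borrow Low's device of applying the information inequality along a least favourable line. In density estimation, the pilot is known to contribute to the leading variance of square root law estimators (Hall & Marron, 1988; Jones & Signorini, 1997; Nakarmi & Sang, 2018). Our linearization follows that work.

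In this paper we find the largest ratio among all estimators for which (1.2), read as a mean value formula, and (1.3) hold locally uniformly. The extremal problem is a form of the state constrained control problem of Robbins (1980), whose solutions touch the constraint along a geometric sequence of points. The outer arcs of our extremal function are the self-similar arcs of that problem, and we verify all the properties that we use. Infinitely oscillating kernels also occur in a different problem, that of minimax linear estimation of a function with bounded second derivative (Zhao, 1997).

Section 2 gives the lower bound and the correct expansions for (1.1). Section 3 shows that the bound is attained and identifies the best nonnegative kernel. Section 4 gives the consequences for the MISE, and Section 5 contains the proofs.

## 2. LOWER BOUND AND ASYMPTOTIC EXPANSIONS

We fix $x$ and a sequence $h=h_n\to0$, and assume

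**(C1)** The density $f$ is bounded. It is positive and three times continuously differentiable on $V=[x-\delta_0,x+\delta_0]$.

Write $Q_f=(1/f)'''$ and $H=1_{[0,\infty)}$. A sequence of densities $f_n$ is *close to $f$* if $f_n=(1+u_n)f$ with $\sup|u_n|\to0$, and $(f_n)$ is bounded in $C^3(V)$. We write $F_n$ for the df of $f_n$, and $E_n$, $\mathrm{Var}_n$ for moments under a sample of size $n$ from $f_n$.

Let $T_n$ be estimators of $F(x)$ with finite variance, and let $\beta>0$. We say that their bias has *mean value form* if

**(M)** for every sequence close to $f$ and every $\delta\in(0,\delta_0]$,
$$\beta\inf_{|y-x|\le\delta}Q_{f_n}(y)-o(1)\le\frac{E_nT_n-F_n(x)}{h^4}\le\beta\sup_{|y-x|\le\delta}Q_{f_n}(y)+o(1).$$

For the constant sequence this is (1.2). Condition (M) is the fourth order version of a familiar fact: the classical estimator with a nonnegative, compactly supported kernel has bias exactly $\frac12\mu_2(k)h^2f'(y)$ for some $y$ near $x$. We also consider the weaker condition

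**(W)** there is a constant $C$ such that, for every sequence close to $f$,
$$|E_nT_n-F_n(x)|\le h^4\{\beta\sup_V|Q_{f_n}|+C+o(1)\}.$$

For an even function $P$ with $P''$ absolutely continuous, put

$$\beta(P)=\int P,\qquad\gamma(P)=-2P''(0)-\int(P''')^2.\tag{2.1}$$

We now construct the extremal function. Let $q=0.319489\ldots$ be the root in $(0,1)$ of $q+1/q=1+\sqrt6$, and put

$$A=\frac3{2+5q^2+2q^4},\quad B=q^4A,\quad D=B-3A-1,\quad G=3A-2B+3,$$

$$p(s)=s^2(1-s)^2\{(1-s)(A-s)+Bs\}.$$

Let $z_0=1.264639\ldots$ be the unique positive root of

$$24z^4-4Gz^2+3Dz-2A=0.\tag{2.2}$$

Set $z_{j+1}=z_j+q^j$ for $j\ge0$, and $z_\infty=\lim z_j$. Define

$$Y(z)=\begin{cases}As^2+Ds^3+Gs^4+6z_0s^5+s^6,\quad s=z-z_0,&0\le z\le z_0,\\ q^{6j}\,p\big((z-z_j)/q^j\big),&z_j\le z\le z_{j+1},\\ 0,&z\ge z_\infty.\end{cases}$$

Finally, let $J=Y'''(0)$ and

$$P_*(z)=\frac{Y(|z|)}{2J},\qquad L_*=H-P_*''',\qquad\beta_*=\beta(P_*),\qquad\gamma_*=\gamma(P_*),\qquad\kappa=\frac{\gamma_*}{\beta_*^{1/4}}.$$

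The kernel $L_*'$ is continuous and has compact support. It consists of infinitely many parabolic arcs of shrinking length and changes sign in each of them. Section 5.1 gives closed formulas for $\beta_*$ and $\gamma_*$, from which $\kappa=0.43871\ldots$.

**Theorem 1.** *Assume (C1), and let $0<\varepsilon<1$.*

*(a) If $T_n$ satisfies (M), there is a sequence close to $f$ along which, for all large $n$,*

$$\mathrm{Var}_nT_n\ge\frac{F_n(x)(1-F_n(x))}n-(\kappa\beta^{1/4}+\varepsilon)f^{1/2}(x)\frac hn+(1-\varepsilon)\mathrm{Var}_n(T_n-T_n^*),\tag{2.3}$$

*where*

$$T_n^*=\frac1n\sum_{i=1}^nL_*\Big(\frac{(x-X_i)f^{1/2}(x)}{(\beta/\beta_*)^{1/4}h}\Big).$$

*(b) If $T_n$ satisfies (W), the same holds without the last term and with $\kappa$ replaced by $\kappa'=4(451/7560)^{3/4}<0.483$.*

In particular, if (M) holds and (1.3) is valid along all sequences close to $f$, then $\gamma\le\kappa\beta^{1/4}$. Nothing is assumed about the form of $T_n$. The last term of (2.3) shows that an estimator attaining the bound must, along the least favourable sequences, fluctuate like the linear estimator based on $L_*$. We do not claim that $\kappa'$ is sharp.

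We turn to the square root law. Observations in regions of very low density can spoil its bias (Terrell & Scott, 1992; Hall, Hu & Marron, 1995). To exclude this separate effect, we smooth only the observations in a given interval $S$:

$$\widehat F_k(x)=\frac1n\sum_{X_i\in S}K\Big(\frac{x-X_i}h\widehat f_g^{\,1/2}(X_i)\Big)+\frac1n\sum_{X_i\notin S}H(x-X_i).\tag{2.4}$$

Here $\widehat f_g(y)=n^{-1}\sum_jm_g(y-X_j)$ and $m_g=g^{-1}m(\cdot/g)$. If $S$ is the support of $f$ and $m=k$, then (2.4) is exactly (1.1). For $t\ge0$ let

$$P_k(\pm t)=\frac1{12}\int_t^\infty(z-t)^2(z+2t)k(z)\,dz.\tag{2.5}$$

**Theorem 2.** *Assume (C1) and*

**(C2)** *$S$ is a compact interval containing $V$, and $\inf_Sf>0$.*

**(C3)** *The kernel $k$, which may be signed, is even and Lipschitz with integral one, and $k$ and $k'$ decay faster than every power. The pilot kernel $m$ is a bounded symmetric probability density with $m(0)>0$ and finite third absolute moment.*

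**(C4)** *$g/h\to0$, $ngh^3\to\infty$ and $ng^2\to\infty$.*

*Then, along every sequence close to $f$, for every $\delta\in(0,\delta_0]$ and with $a_n=h/f_n^{1/2}(x)$,*

$$E_n\widehat F_k(x)-F_n(x)=h^4\int_{|z|\le\delta/a_n}P_k(z)\,Q_{f_n}(x-a_nz)\,dz+o(h^4),\tag{2.6}$$

$$\mathrm{Var}_n\widehat F_k(x)=\frac{F_n(x)(1-F_n(x))}n-\gamma(P_k)f^{1/2}(x)\frac hn+o\Big(\frac hn\Big).\tag{2.7}$$

*Moreover,*

$$\beta(P_k)=\frac{\mu_4(k)}{24},\qquad\gamma(P_k)=c_1-\frac14\int z^2k^2(z)\,dz.\tag{2.8}$$

*If $P_k\ge0$, and in particular if $k\ge0$, then (M) holds with $\beta=\beta(P_k)$.*

**Remark 1.** Theorem 2(b) of JSV (technical report numbering) gives $\gamma=2c_1$. By (2.8), the correct constant for a nonnegative kernel is less than half of this, already at a fixed $f$. A case covered by both sets of assumptions is the uniform density with normal kernels, $h=n^{-1/7}$ and $g=n^{-1/5}$. The discrepancy arises where their proof replaces $\widehat f_g(X_i)-f(X_i)$ by its tangent at $x$. The relevant distances $|X_i-x|$ are of order $h$, while $\widehat f_g$ fluctuates on the smaller scale $g$. Theorem 1 shows that no other pilot can restore the stated normal kernel constants locally uniformly under (M) or (W).

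## 3. KERNEL SELECTION

Relation (2.5) is inverted by

$$k(\pm z)=-2\,\big(P'(z)/z\big)'',\qquad z>0.\tag{3.1}$$

Let $k_*$ be the kernel obtained from $P=P_*$. Since $k_*$ is signed, we pass to

$$\widehat F^+(y)=\min\Big\{1,\ \sup_{y'\le y}\widehat F_{k_*}(y')\Big\},$$

which is a df for every sample.

**Theorem 3.** *(a) The kernel $k_*$ satisfies (C3). Under the assumptions of Theorem 2, both $\widehat F_{k_*}(x)$ and $\widehat F^+(x)$ satisfy (M) with $\beta=\beta_*$, and (2.7) with constant $\gamma_*=\kappa\beta_*^{1/4}$. Hence $\kappa$ cannot be lowered in Theorem 1(a).*

*(b) Every nonnegative kernel satisfying (C3) has*

$$\frac{\gamma(P_k)}{\beta(P_k)^{1/4}}\le\frac3{28}\,280^{1/4}=0.43828\ldots,$$

*with equality if and only if $k$ is a rescaling of the Epanechnikov kernel $k_E(z)=\frac34(1-z^2)_+$.*

**Remark 2.** Some uniformity is indispensable in Theorem 1. Let $\varphi$ be smooth and even, supported in $1\le|z|\le2$, with integral one. Apply (3.1) to $P=P_*-bR^{-1}\varphi(\cdot/R)$, where $0<b<\beta_*$ and $R>z_\infty$. By Theorem 2, the resulting estimator satisfies (1.2) and (1.3) at each fixed $f$ obeying (C1) and (C2), with $\beta=\beta_*-b$ and $\gamma=\gamma_*-O(R^{-7})$. Thus the pointwise expansions alone put no limit on $\gamma/\beta^{1/4}$.

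## 4. ILLUSTRATION: THE GAIN IN MISE

For a weight function $w$, put $I_1=\int f^{1/2}w\,dF$ and $I_2=\int Q_f^2\,w\,dF$, and suppose that both are positive and finite. Integrating the leading terms of (1.2) and (1.3) gives the approximate gain $\gamma I_1h/n-\beta^2I_2h^8$ over the empirical df. For $\gamma>0$ it is largest at $h=\{\gamma I_1/(8\beta^2I_2n)\}^{1/7}$, where it equals

$$\frac78\Big(\frac\gamma{\beta^{1/4}}\Big)^{8/7}\frac{I_1^{8/7}}{(8I_2)^{1/7}}\;n^{-8/7}.$$

The table compares the ratio computed from $2c_1$ with the correct one.

| Kernel | $\beta$ | $\gamma$ | $2c_1/\beta^{1/4}$ | $\gamma/\beta^{1/4}$ | Fraction of $\kappa$ |
|---|---|---|---|---|---|
| Normal | $1/8$ | $7/(16\sqrt\pi)$ | 0.949 | 0.41512 | 0.946 |
| Biweight | $1/504$ | $85/924$ | 1.026 | 0.43587 | 0.994 |
| Epanechnikov | $1/280$ | $3/28$ | 1.052 | 0.43828 | 0.999 |
| $k_*$ | 0.013496 | 0.14953 | – | 0.43871 | 1 |

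For the normal kernel, the optimal bandwidth of JSV should be multiplied by $(7/16)^{1/7}\approx0.889$, and their gain by $(7/16)^{8/7}\approx0.389$. With the Epanechnikov kernel their construction is almost optimal among all estimators satisfying (M). Since that kernel is nonnegative, their algorithm for drawing smoothed bootstrap samples still applies.

## 5. PROOFS

### 5.1 The extremal function

Put $\Lambda=720/J$ and $\theta_*=2L_*-1=\mathrm{sgn}-2P_*'''$.

**Lemma.** *The function $P_*$ is nonnegative, and $P_*''$ is Lipschitz. The function $\theta_*$ is odd and continuously differentiable, equals $\mathrm{sgn}$ outside $[-z_\infty,z_\infty]$, and satisfies $\theta_*'''\ge-\Lambda$ as a distribution. Moreover,*

$$\gamma_*=\int(P_*''')^2+\Lambda\beta_*.\tag{5.1}$$

*Proof.* Since $q<1/3$, we have $1<A<3/2$, $0<B<1/50$ and $D<0<G$. So $p\ge0$ on $[0,1]$, and (2.2) has exactly one positive root by Descartes' rule. Expanding,

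$$p(s)=As^2+Ds^3+Gs^4+(B-A-3)s^5+s^6.$$

The reflection $s\mapsto1-s$ interchanges $A$ and $B$. Therefore

$$p''(1)=2B,\qquad p'''(1)=6(3B-A+1),\qquad p^{(4)}(1)=24(3B-2A+3).$$

Both $p$ and $p'$ vanish at $0$ and $1$. Consecutive outer arcs thus join with four continuous derivatives if $p^{(i)}(1)=q^{6-i}p^{(i)}(0)$ for $i=2,3,4$. For $i=2$ and $i=4$ this follows from the definitions of $B$ and $A$. For $i=3$ it reads $1+q^3=A(1-3q^3-3q^4+q^7)$. Inserting $A$ and dividing by $1+q$ turns this into

$$1-q-4q^2-7q^3-4q^4-q^5+q^6=0.$$

With $\omega=q+1/q$, this is $(\omega+1)(\omega^2-2\omega-5)=0$, which holds for $\omega=1+\sqrt6$.

At $z_0$ the derivatives up to order four agree by construction. At $z_\infty$ the derivatives up to order five tend to zero. Hence $Y\in C^4[0,\infty)$.

On $[0,z_0)$ we have $Y^{(5)}(z)=720z$. Using (2.2),

$$Y'(0)=0,\qquad Y''(0)=-4A+3Dz_0-18z_0^4<0,\qquad J=96z_0^3-12D+12A/z_0>0.$$

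The polynomial

$$-Y'(z_0-u)/u=2A-3Du+4Gu^2-30z_0u^3+6u^4$$

has at most two positive roots. It vanishes at $u=z_0$ with negative slope $Y''(0)/z_0$, so its other positive root exceeds $z_0$. It is therefore positive on $(0,z_0)$. Thus $Y$ decreases to zero on $[0,z_0]$, and $P_*\ge0$.

Since $Y'(0)=0$, the function $P_*''$ is Lipschitz. Since $P_*'''(0\pm)=\pm\frac12$, the function $\theta_*$ is continuous. Its derivative $\theta_*'=-Y^{(4)}(|\cdot|)/J$ is continuous and is a single parabola on $[-z_0,z_0]$. The function $Y^{(5)}$ jumps downwards at every $z_j$, because

$$p^{(5)}(0)=120(B-A-3)<0,\qquad p^{(5)}(1)=120(B-A+3)>0,\qquad 720z_0>0.$$

Consequently $\theta_*'''=-\Lambda1_{[-z_\infty,z_\infty]}+\nu$, where $\nu$ is a finite positive measure carried by the points $\pm z_j$. As $P_*$ vanishes at these points, integration by parts gives

$$-2P_*''(0)-2\int(P_*''')^2=\int\theta_*P_*'''=\Lambda\beta_*.$$

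This is (5.1). ∎

The last display also gives $\gamma_*=-P_*''(0)+\Lambda\beta_*/2$. Integrating $Y$ arc by arc, we obtain

$$J\beta_*=\frac{Az_0^3}3-\frac{Dz_0^4}4+\frac{Gz_0^5}5-\frac{6z_0^7}7+\frac1{1-q^7}\Big(\frac{A+B}{60}-\frac1{140}\Big),$$

$$2J\gamma_*=4A-3Dz_0+18z_0^4+720\beta_*.$$

Numerically, $A\approx1.185207$, $J\approx259.9305$, $\beta_*\approx0.01349563$ and $\gamma_*\approx0.1495300$. The kernel $L_*'$ changes sign in every outer arc because $p^{(4)}(0)=24G>0$ and $p^{(4)}(2/3)=32B-8A-8<0$. It does so in the central arc because $Y^{(4)}(0)=24G-360z_0^2<0$.

### 5.2 Proof of Theorem 1

Let $\theta$ be smooth and odd, and equal to $\mathrm{sgn}$ outside a compact set. Put

$$N(\theta)=\frac14\int(\mathrm{sgn}-\theta)^2,\qquad a=\frac h{f^{1/2}(x)}.$$

Let $s(y)$ be $\frac12\theta((x-y)/a)$ minus its mean under $f$. For a fixed $M>0$ and large $n$, consider the densities

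$$f^t=(1+th^3s)f,\qquad0\le t\le M,$$

with dfs $F^t$. We have $h^3s^{(j)}=O(h^{3-j})$ for $j\le3$. So every choice of $t=t_n\in[0,M]$ gives a sequence close to $f$. By Leibniz' rule, uniformly in $t$ and $y\in V$,

$$Q_{f^t}(y)=Q_f(y)+\frac t2f^{1/2}(x)\,\theta'''\Big(\frac{x-y}a\Big)+O(h).\tag{5.2}$$

The bias $b(t)=E^tT_n-F^t(x)$ is a polynomial in $t$. The score of the sample is $nh^3Z_t$, where

$$Z_t=\frac1n\sum_{i=1}^n\frac{s(X_i)}{1+th^3s(X_i)}.$$

With $u(y)=H(x-y)-F(x)$, differentiation of $E^tT_n$ gives

$$n\,\mathrm{Cov}^t(T_n,Z_t)=\int usf+h^{-3}b'(t).$$

Also $n\mathrm{Var}^tZ_t=\int s^2f+O(h^3)$ and $F^t(x)=F(x)+O(h^3)$. The function $u-s$ is the centred version of $\frac12(\mathrm{sgn}-\theta)((x-y)/a)$, so

$$2\int usf-\int s^2f=\int u^2f-\int(u-s)^2f=F(x)(1-F(x))-N(\theta)f^{1/2}(x)h+o(h).$$

Substituting into $\mathrm{Var}\,T_n=2\,\mathrm{Cov}(T_n,Z_t)-\mathrm{Var}\,Z_t+\mathrm{Var}(T_n-Z_t)$ yields, uniformly in $t$,

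$$\begin{aligned}n\mathrm{Var}^tT_n={}&F^t(x)(1-F^t(x))-N(\theta)f^{1/2}(x)h+2h^{-3}b'(t)\\&+n\mathrm{Var}^t(T_n-Z_t)+o(h).\end{aligned}\tag{5.3}$$

*Part (a).* Take $M=1$, $\lambda=(\beta/\beta_*)^{1/4}$ and $\theta_0=\theta_*(\cdot/\lambda)$. Let $\theta$ be the convolution of $\theta_0$ with a smooth symmetric probability density of small support. By the Lemma, $\theta'''\ge-\Lambda\lambda^{-3}$.

Apply the lower inequality of (M) at $t=1$ and the upper one at $t=0$. Using (5.2) and letting $\delta\downarrow0$, we find

$$\liminf_{n\to\infty}\frac{b(1)-b(0)}{h^4}\ge-\frac12\beta\Lambda\lambda^{-3}f^{1/2}(x)=-\frac12\lambda\Lambda\beta_*f^{1/2}(x).$$

Choose $t_n\in(0,1)$ with $b'(t_n)=b(1)-b(0)$. At $t=t_n$, the second and third terms on the right of (5.3) add up to at least

$$-\{N(\theta)+\lambda\Lambda\beta_*+o(1)\}f^{1/2}(x)h.$$

As the support of the mollifier shrinks, $\|\theta-\theta_0\|_2\to0$. By (5.1), $N(\theta)+\lambda\Lambda\beta_*$ then tends to $\lambda\gamma_*=\kappa\beta^{1/4}$. Finally,

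$$\mathrm{Var}^t(T_n-Z_t)\ge(1-\varepsilon)\mathrm{Var}^t(T_n-T_n^*)-\varepsilon^{-1}\mathrm{Var}^t(Z_t-T_n^*),$$

$$n\mathrm{Var}^t(Z_t-T_n^*)\le\tfrac14\|\theta-\theta_0\|_2^2\,f^{1/2}(x)h+o(h).$$

Fixing a mollifier with small enough support gives (2.3) for $f_n=f^{t_n}$.

*Part (b).* Let $\theta_1$ be the odd function equal to $z-z^3/6$ on $[0,1]$, to $1-(2-z)^3/6$ on $[1,2]$, and to $1$ on $[2,\infty)$. It is $C^2$, with $|\theta_1'''|\le1$ and $N(\theta_1)=451/2520$. Let $\theta$ be a mollification of $\theta_1(\cdot/\lambda)$, where now $\lambda>0$ is free. By (W) and (5.2),

$$\liminf_{n\to\infty}\frac{b(M)-b(0)}{Mh^4}\ge-\frac12\beta\lambda^{-3}f^{1/2}(x)-\frac{2C+2\beta\sup_V|Q_f|}M.$$

Choose $t_n$ by the mean value theorem and use (5.3). Taking $M$ large and the mollifier narrow gives the assertion with $\lambda N(\theta_1)+\beta\lambda^{-3}$ in place of $\kappa\beta^{1/4}$. The minimum over $\lambda$ is $4\{N(\theta_1)/3\}^{3/4}\beta^{1/4}=\kappa'\beta^{1/4}$. ∎

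### 5.3 Proof of Theorem 2

Put $\tau=K-H$ and $\eta(z)=zk(z)/2$. Both are odd almost everywhere. Differentiating (2.5) gives

$$P_k'(t)=-\frac t2\int_t^\infty(z-t)k(z)\,dz\quad(t\ge0),\qquad P_k'''=-(\tau+\eta).\tag{5.4}$$

Fubini's theorem gives $\beta(P_k)=\mu_4(k)/24$. With $L=K+\eta=H-P_k'''$,

$$\gamma(P_k)=\int L(1-L)=\int K(1-K)+\int\eta(1-2K)-\int\eta^2=2c_1-c_1-\frac14\int z^2k^2.$$

This proves (2.8). Condition (M) for $P_k\ge0$ is immediate from (2.6), so it remains to prove (2.6) and (2.7). Below, $r$ is an arbitrarily large exponent, constants do not depend on $n$, and moments are taken under $f_n$.

*Step 1: linearization.* By (C3), for $|\xi|\le1/2$,

$$\big|\tau\big(z\sqrt{1+\xi}\big)-\tau(z)-\eta(z)\xi\big|\le C_r\,\xi^2(1+|z|)^{-r}.\tag{5.5}$$

Let $\bar f=f_n*m_g$. For large $n$ it is bounded above and away from zero on $S$. Put $\xi_i=\widehat f_g(X_i)/\bar f(X_i)-1$ if $X_i\in S$, and $\xi_i=0$ otherwise.

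Given $X_1\in S$ and $X_2$, the variable $\xi_1$ is $O(1/(ng))$ plus a sum of independent centred terms. These are bounded by $C/(ng)$ and have total variance $O(1/(ng))$. Hence $E(\xi_1^4\mid X_1,X_2)\le C(ng)^{-2}$. Since $ng\ge\sqrt n$ eventually, Bernstein's inequality gives, for every $\epsilon>0$,

$$\Pr\big(\max_i|\xi_i|>\epsilon\big)=O(n^{-r}).\tag{5.6}$$

Let $\zeta(y)=(x-y)\bar f^{1/2}(y)/h$, $d=1_S\,\tau(\zeta)$ and $e=1_S\,\eta(\zeta)/\bar f$. Then

$$\widehat F_k(x)=\frac1n\sum_i\{H(x-X_i)+d(X_i)\}+U+R,$$

$$U=\frac1{n^2}\sum_{i\ne j}e(X_i)\{m_g(X_i-X_j)-\bar f(X_i)\},$$

where $R$ collects the diagonal terms and the linearization errors. We always have $|R|\le C/g$. When $\max|\xi_i|\le1/2$, (5.5) gives

$$|R|\le\frac Cn\sum_i\Big(1+\frac{|x-X_i|}h\Big)^{-2}\Big(\xi_i^2+\frac1{ng}\Big).$$

Expanding the square and using the conditional moment bound and (5.6), we get

$$ER^2\le\frac{C(h/n+h^2)}{(ng)^2}+O(n^{-r})=O\Big(\frac{h^2}{n^2g^2}\Big).$$

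By (C4), $ER=o(h^4)$ and $ER^2=o(h^2/n)$.

*Step 2: variance.* Let $v=(ef_n)*m_g$. The Hoeffding decomposition is

$$U=\frac{n-1}{n^2}\sum_j\{v(X_j)-Ev(X_j)\}+U_2,$$

where $U_2$ is centred and orthogonal to all linear statistics, and $EU_2^2=O(h/(n^2g))=o(h/n)$.

Put $\psi=d+(1-1/n)v$. These functions are uniformly bounded. By dominated convergence, $d(x-hz)\to\tau(zf^{1/2}(x))$ and $(ef_n)(x-hz)\to\eta(zf^{1/2}(x))$ in $L^1(dz)$. Because $g/h\to0$, convolution with $m_g$ does not alter the second limit. So by (5.4),

$$\psi(x-hz)\to-P_k'''\big(zf^{1/2}(x)\big)\quad\text{in }L^1(dz).$$

The limit is odd, and hence $E\psi(X_1)=o(h)$. It follows that

$$\begin{aligned}\mathrm{Var}\{H(x-X_1)+\psi(X_1)\}&=F_n(x)(1-F_n(x))+hf^{1/2}(x)\Big\{-2\int_0^\infty P_k'''+\int(P_k''')^2\Big\}+o(h)\\&=F_n(x)(1-F_n(x))-\gamma(P_k)f^{1/2}(x)h+o(h).\end{aligned}$$

This gives (2.7) for $\widehat F_k(x)-R$. By the Cauchy–Schwarz inequality, adding $R$ changes the variance by $o(h/n)$.

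*Step 3: bias.* Since $EU=0$, the bias is $\int_Sf_n\tau(\zeta)+o(h^4)$. We may restrict the integral to $|y-x|\le\delta'$, for any small fixed $\delta'\le\delta_0/2$, at a cost $O(h^r)$. All integrals over $y$ below have this range. On it, Taylor's formula and the boundedness of $f_n$ give

$$\bar f(y)/f_n(y)-1=\epsilon_n+O(g^2|y-x|+g^3),$$

where $\epsilon_n=O(g^2)$ does not depend on $y$. By (5.5), replacing $\bar f$ by $f_n$ in $\zeta$ changes the integral by

$$\epsilon_n\int f_n(y)\,\eta\big((x-y)f_n^{1/2}(y)/h\big)\,dy+O(g^2h^2).$$

In the displayed integral, replacing $f_n(y)$ by $f_n(x)$ costs $O(h^2)$ and leaves zero, since $\eta$ is odd. The change is therefore $O(g^2h^2)=o(h^4)$.

Up to $o(h^4)$, the bias is now

$$\int\Gamma\Big(\frac{x-y}h,\frac1{f_n(y)}\Big)dy,\qquad\Gamma(z,u)=u^{-1}\tau(zu^{-1/2}).$$

By (5.4), $\partial_u\Gamma(z,u)=u^{-2}P_k'''(zu^{-1/2})$. This is Lipschitz in $u$ on compact subsets of $(0,\infty)$, with constant $O((1+|z|)^{-r})$. Write $1/f_n=\chi+\rho$, where $\chi$ is the quadratic Taylor polynomial at $x$. Then $\rho(y)=O(|y-x|^3)$ and $\rho'''=Q_{f_n}$, and $\chi$ is bounded away from zero if $\delta'$ is small. The integral equals

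$$\int\Gamma\Big(\frac{x-y}h,\chi(y)\Big)dy+f_n^2(x)\int P_k'''\Big(\frac{x-y}{a_n}\Big)\rho(y)\,dy+O(h^5).\tag{5.7}$$

Three integrations by parts, with boundary terms $O(h^r)$, turn the second term into the main term of (2.6) with $\delta'$ in place of $\delta$. Passing from $\delta'$ to $\delta$ costs $o(h^4)$.

In the first term of (5.7), substitute $t=(y-x)/\chi^{1/2}(y)$. For small $\delta'$ this has a smooth inverse $y(t)$, with derivatives bounded uniformly in $n$. With $W(t)=\int_x^{y(t)}\chi^{-1}$, the term becomes $-\int\tau(t/h)W'(t)\,dt$. As $\tau$ is odd, it is a linear combination of $h^2W''(0)$ and $h^4W^{(4)}(0)$, plus $O(h^5)$. Lagrange's inversion formula gives

$$W^{(j)}(0)=\big(\chi^{j/2-1}\big)^{(j-1)}(x).$$

Thus $W''(0)=0$ and $W^{(4)}(0)=\chi'''(x)=0$. This proves (2.6). ∎

### 5.4 Proof of Theorem 3

*Part (a).* The function $P_*'(z)/z$ is a polynomial on $[0,z_0]$, is $C^3$ on $[0,\infty)$, and vanishes beyond $z_\infty$. Hence $k_*$ is Lipschitz with compact support, and

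$$\int_0^\infty k_*=2\,(P_*'/z)'(0+)=P_*'''(0+)=\tfrac12.$$

By (3.1) and (5.4), $P_{k_*}'=P_*'$, so $P_{k_*}=P_*\ge0$. Theorem 2 now gives the assertion for $\widehat F_{k_*}(x)$.

Both estimators are bounded and $nh^4\to\infty$. It therefore suffices to show that $\widehat F^+(x)=\widehat F_{k_*}(x)$ with probability $1-O(n^{-r})$. Fix a small $\epsilon>0$, and let $\mathbb F_n$ be the empirical df. By (5.6) and the Dvoretzky–Kiefer–Wolfowitz inequality, the event

$$\max_i|\xi_i|\le\epsilon,\qquad\sup|\mathbb F_n-F_n|\le\epsilon h$$

has such a probability. On this event all bandwidths are $O(h)$, and every interval of length $O(h)$ contains $O(nh)$ observations. Hence $\sup|\widehat F_{k_*}-F_n|=O(h)$.

Let $|y-x|\le\delta$, with $\delta$ small depending on $\epsilon$. The $O(nh)$ observations contributing to $\widehat F_{k_*}'(y)$ have bandwidths $a(1+O(\epsilon))$, where $a=h/f^{1/2}(x)$. Using first the Lipschitz property of $k_*$ and then integration by parts,

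$$\widehat F_{k_*}'(y)=\int\frac1ak_*\Big(\frac{y-u}a\Big)\,d\mathbb F_n(u)+O(\epsilon)=f(x)+O(\epsilon)>0.$$

So $\widehat F_{k_*}$ increases on $[x-\delta,x]$. For $y<x-\delta$ and large $n$,

$$\widehat F_{k_*}(y)\le F_n(x-\delta)+O(h)<\widehat F_{k_*}(x)<1.$$

The two estimators therefore agree at $x$ on this event.

*Part (b).* Replacing $k$ by $\lambda^{-1}k(\cdot/\lambda)$ multiplies $\gamma(P_k)$ by $\lambda$ and $\beta(P_k)$ by $\lambda^4$. We may therefore assume $\mu_4(k)=\mu_4(k_E)=3/35$.

Let $P_E=P_{k_E}$ and $\theta_E=\mathrm{sgn}-2P_E'''$. Then $\theta_E(z)=(9z-5z^3)/4$ on $[0,1]$ and $\theta_E=1$ on $[1,\infty)$. Completing the square in (2.1),

$$\gamma(P_k)=\int\theta_EP_k'''+\int(P_E''')^2-\int(P_k'''-P_E''')^2.$$

By (5.4) and Fubini's theorem,

$$\int\theta_EP_k'''=\int_0^\infty k(z)\Big\{2\int_0^z\theta_E-z\theta_E(z)\Big\}dz.$$

The expression in braces equals $\frac58z^4$ for $z\le1$. For $z\ge1$ it equals $z-\frac38$, which is at most $\frac58z^4$. Since $k\ge0$, the integral is at most $\frac5{16}\mu_4(k)$, with equality for $k_E$. Hence

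$$\gamma(P_k)\le\gamma(P_E)-\int(P_k'''-P_E''')^2.$$

By (3.1), $\gamma(P_k)=\gamma(P_E)$ forces $k=k_E$. Finally, (2.8) gives $\beta(P_E)=1/280$ and $\gamma(P_E)=9/70-3/140=3/28$. ∎
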